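# The Worst Case of Partial Recentering in the Two-Segment Algorithm for Separable Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

While its segment length δ is fixed, the two-segment algorithm of Ali, Charnes and Song recenters only those variables that reach an artificial bound. We study how many linear programs it needs, with δ fixed, to halve the objective error up to the interpolation error. Let each of the p nonlinear variables have a range of at most rδ, where r ≥ 4 is a fixed integer. The worst case is exp(Θ(p)) in general, and exp(Θ(√p)) if every range is a multiple of δ. The examples have polynomial encoding length and differentiable costs, and the subproblems counted have unique solutions. If variables closer than ηδ to an artificial bound are also recentered, where 0 < η ≤ 1/128, the worst case over all dimensions is Θ(r/η).

**Key Words:** Separable convex programming, two-segment approximation, worst-case complexity

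## 1. Introduction

In 1979, Meyer [10] proposed to replace the fine grids of separable programming by local approximations with two segments. Ali, Charnes and Song [1] developed this idea for the program

$$
\text{(P)}\qquad
\begin{aligned}
\min\quad & z(x,y)=\sum_{i=1}^p f_i(x_i)+g^Ty\\
\text{s.t.}\quad & Ax+Dy=b,\qquad l\le x\le u,\qquad \underline y\le y\le \bar y .
\end{aligned}
$$

Their algorithm confines each $x_i$ to a window of radius $\delta$. After a linear program is solved, their Transformation II moves only the windows whose endpoints have been reached. They prove that finitely many programs are solved before $\delta$ is halved, by counting the possible positions of the windows [1, Lemma 3]. If all ranges are at most $r\delta$, the count is $(3r+3)^p$. We know of no better bound for this algorithm, and of no published superpolynomial lower bound.

Related methods suggest that the count should be far too large. When the whole box is recentered, as in the Boxstep method [9], convexity shows that $O(r)$ subproblems halve the error; see [4] for this argument with balls. The scaling algorithm of Hochbaum and Shanthikumar [7] solves one linear program per halving of the grid, using a number of segments that grows with the dimension and the subdeterminants. The exponential examples for the simplex and active-set methods [8, 2] count steps along edges, whereas each step here solves an entire linear program.

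We show that the count is nevertheless of the right order in the exponent. With $r=4$, the algorithm can solve $2^{\lfloor p/20\rfloor-15}$ programs without halving either $\delta$ or the error. It is therefore not polynomial even for a fixed relative accuracy.

The answer changes if $\delta$ divides every range $u_i-l_i$. For $p\ge63$ and integer $r\ge4$, the worst-case number of programs needed to halve the error, up to the interpolation error, then lies between

$$r\,2^{\sqrt p-8}\qquad\text{and}\qquad O\big(p^2r\,e^{2\sqrt p}\big).$$

The square root comes from the time that variables spend waiting to be recentered. A very small step requires a long chain of active bounds whose waiting times are all different. A chain of length $k$ uses at least $k^2/2$ units of waiting time, and an iteration supplies only $p$ units.

Our examples arrange such chains by means of a circuit built into the constraints. Three of the tools are borrowed: encoding circuits in linear programs [5] and using them to direct an algorithm [6], geometrically graded costs [8], and extraction of binary digits by piecewise linear gates [3].

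Section 2 states the algorithm. Section 3 proves the upper bound, and Section 4 constructs the examples. Section 5 treats a modification that removes the dependence on $p$.

## 2. Algorithm

Each $f_i$ is convex and Lipschitz on $[l_i,u_i]$, and $\delta<u_i-l_i\le r\delta$. A *phase* consists of the iterations with one value of $\delta$. It starts at a feasible point $(x^0,y^0)$, with centers $c^1=x^0$. For the first phase, [1] allows any basic feasible solution.

Given centers $c^s$, let $f_i^s$ be the piecewise linear interpolant of $f_i$ on the nodes

$$\big((c_i^s+\delta\mathbb Z)\cap[l_i,u_i]\big)\cup\{l_i,u_i\},$$

and put $F^s(x,y)=\sum_i f_i^s(x_i)+g^Ty$. The *window* of $x_i$ is $[c_i^s-\delta,c_i^s+\delta]\cap[l_i,u_i]$. On it, $f_i^s$ has at most two segments. The linear program $P^s$ minimizes $F^s$ over the feasible points of (P) that lie in all the windows. For $s=1,2,\dots$ the algorithm proceeds as follows.

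**Step 1.** If $(x^{s-1},y^{s-1})$ solves $P^s$, end the phase.

**Step 2.** Find an optimal solution $(x^s,y^s)$ of $P^s$, with value $\zeta^s$. Let $J^s$ be the set of $i$ for which $x_i^s$ is an endpoint of its window different from $c_i^s$. If $J^s=\emptyset$, end the phase.

**Step 3.** Set $c_i^{s+1}=x_i^s$ for $i\in J^s$, and $c_i^{s+1}=c_i^s$ otherwise.

At the end of a phase, $\delta$ is halved and all variables are recentered. Step 3 is Transformation II. (Two cases in the formula for $\bar\beta_i$ are interchanged in [1]. We clip the windows to $[l_i,u_i]$, as feasibility requires.)

Let $E_i$ be the largest amount by which a chord of $f_i$, over an interval of length at most $\delta$, exceeds $f_i$. The *interpolation error* is $E=\sum_iE_i$. Let $z^*$ be the optimal value of (P), and put $\zeta^0=z(x^0,y^0)$.

**Definition.** For $0<\varepsilon<1$, $T(\varepsilon)$ is the number of iterates $s\ge1$ of the phase with

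$$z(x^s,y^s)-z^*>E+\varepsilon(\zeta^0-z^*).$$

The phase is *aligned* if every $u_i-l_i$ is a multiple of $\delta$.

**Lemma 1.**

(a) $z\le F^s\le z+E$ on the feasible set.

(b) $|c_i^{s+1}-c_i^s|\le\delta$ and $|x_i^s-c_i^{s+1}|\le\delta$.

(c) $\zeta^s<F^s(x^{s-1},y^{s-1})\le\zeta^{s-1}$.

(d) In an aligned phase, $F^{s+1}\ne F^s$ for at most $p$ indices $s$.

*Proof:* Parts (a) and (b) follow from the definitions. Part (c), which is in [1], follows from Step 1 and the fact that recentering replaces an interpolated value by the true value.

A new center is $c_i^s\pm\delta$, $l_i$ or $u_i$. In an aligned phase, the nodes of $x_i$ can therefore change only when its center enters $l_i+\delta\mathbb Z$, which it then never leaves. This proves (d). ∎

In any phase, the center of $x_i$ lies in $\{x_i^0,l_i,u_i\}+\delta\mathbb Z$. By (c), no two programs solved in Step 2 have the same centers. This is the count $(3r+3)^p$ from [1].

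## 3. Convergence

We begin with an estimate for integers.

**Lemma 2.** If $b_1<\dots<b_{n+1}$ are positive integers with sum at most $p$, then

$$\prod_{j=1}^n(2+b_{j+1}-b_j)\le e^{2\sqrt p}.$$

*Proof:* We may assume $n\ge1$. We have $n\le\sqrt{2p}$ and

$$\sum_{j=1}^n(n+1-j)(2+b_{j+1}-b_j)=n(n+1)+\sum_{j=1}^{n+1}b_j-(n+1)b_1\le p+n^2 .$$

By the arithmetic-geometric mean inequality and $n!\ge(n/e)^n$, the product is at most $\big(e(1+p/n^2)\big)^n$. With $v=n/\sqrt p$, the logarithm of this bound is $\sqrt p\cdot v\big(1+\ln(1+v^{-2})\big)$.

The function of $v$ has derivative $1+\ln(1+v^{-2})-2/(1+v^2)$, which is positive because $\ln(1+v^{-2})\ge1/(1+v^2)$. Its value at $v=\sqrt2$ is less than $2$. ∎

Put $\Lambda=re^{2\sqrt p}$ and $M=p(p+1)$.

**Lemma 3.** Suppose that $P^{\sigma+1},\dots,P^{\sigma+M}$ are solved in Step 2 of one phase and have the same function $F$. Then every feasible point $(x,y)$ of (P) satisfies

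$$\zeta^{\sigma+M}-F(x,y)\le\frac{\Lambda}{1+\Lambda}\big(\zeta^\sigma-F(x,y)\big).$$

*Proof:* Scale so that $\delta=1$. Discard each iteration $s$ at which some variable belongs to $J^s$ for the first time in this block. At least $p^2$ iterations remain. For a remaining $s$ and $i\in J^s$, define the *age* $a_i$ to be the least $a\ge1$ with $i\in J^{s-a}$. Then $s-a_i$ lies in the block.

The ages of one variable, summed over the remaining iterations, total at most $M-1$. Since $p(M-1)<p^2(p+1)$, some remaining $s$ satisfies

$$\sum_{i\in J^s}a_i\le p. \tag{1}$$

Fix this $s$. Let $I=\{i:|x_i^s-c_i^s|=1\}\subseteq J^s$, and write $\epsilon_i=x_i^s-c_i^s$ for $i\in I$. Linear programming duality gives multipliers $\mu_i\ge0$ such that, on the whole feasible set of (P),

$$F(x,y)\ge\zeta^s+\sum_{i\in I}\mu_i\epsilon_i(x_i^s-x_i). \tag{2}$$

Put $\Delta=\zeta^\sigma-\zeta^s$. We claim that $\sum_i\mu_i\le e^{2\sqrt p}\Delta$, and may assume $I\neq\emptyset$.

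If $a\le a_i$, then $c_i^{s-a+1}=c_i^s$. If $a>a_i$, these two centers differ by at most $a-a_i$. Also $x_i^{s-a_i}=c_i^s$. Lemma 1(b) therefore gives

$$
\epsilon_i(x_i^s-x_i^{s-a})\ge
\begin{cases}
0,&a<a_i,\\
1,&a=a_i,\\
-(a-a_i),&a>a_i.
\end{cases}
$$

Let $b_1<\dots<b_{n+1}$ be the distinct ages in $I$, and let $\bar\mu_j$ be the sum of the multipliers of age $b_j$. At iterate $s-b_j$, the value of $F$ is $\zeta^{s-b_j}\le\zeta^\sigma$. Applying (2) there, we obtain

$$\bar\mu_j\le\Delta+\sum_{h<j}(b_j-b_h)\bar\mu_h .$$

Define $\nu_j$ by the same recursion with equality, and put $S_j=\nu_1+\dots+\nu_j$. Then $\bar\mu_j\le\nu_j$, $S_1=\Delta$, and $\nu_{j+1}=\nu_j+(b_{j+1}-b_j)S_j$. Hence

$$S_{j+1}\le(2+b_{j+1}-b_j)S_j,$$

and the claim follows from (1) and Lemma 2.

Since $|x_i^s-x_i|\le r$, inequality (2) now gives $\zeta^s-F(x,y)\le\Lambda(\zeta^\sigma-\zeta^s)$. Rearrange, and use $\zeta^{\sigma+M}\le\zeta^s$. ∎

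**Theorem 1.** In every aligned phase,

$$T(\varepsilon)\le p(p+1)\Big(p+\big\lceil(1+re^{2\sqrt p})\ln(1/\varepsilon)\big\rceil\Big).$$

If, moreover, every $\zeta^s$ is a quotient of integers of absolute value at most $2^L$, with $L\ge1$, then the whole phase contains $O(p^3r\,e^{2\sqrt p}L)$ programs.

*Proof:* Divide the phase into blocks of $M$ iterations. By Lemma 1(d), $F^s$ is constant in all but at most $p$ blocks. Apply Lemma 3 at an optimal solution of (P), where $F\le z^*+E$. Each complete block with constant $F^s$ brings $\zeta^s-z^*-E$ down to at most $1-1/(1+\Lambda)$ times its previous value. The other blocks do not increase it. Since $z(x^s,y^s)\le\zeta^s$, the first assertion follows.

For the second, split the phase into at most $p+1$ runs with constant $F^s$. In each run, apply Lemma 3 with $(x,y)$ the last iterate of that run. The difference $\zeta^s-F(x,y)$ is at most $2^{L+1}$, and until that last iterate it is at least $2^{-2L}$. A run therefore contains $O(\Lambda L)$ blocks. ∎

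## 4. Examples

We first prescribe a sequence of points compatible with Step 3. We then construct a program (P) that forces the algorithm to visit them. Throughout, $\delta=1$ and $\theta=2^{-k}$. The two examples use the following parameters, where $0\le j<k$.

| Parameter | Problem 1 | Problem 2 |
|---|---|---|
| $k$ | $\lfloor\sqrt{p+1}\rfloor-1\ge7$ | $\lfloor p/20\rfloor-1\ge19$ |
| $\rho$ | $r-2\ge2$, an integer | $2$ |
| $m$ | $k+2$ | $20$ |
| $\kappa$ | $2$ | $64$ |
| $N$ | $\rho2^{k-5}$ | $2^{k-14}$ |
| $H$ | $\emptyset$ | $\{k-7,\dots,k-1\}$ |
| $\tau_j$ | $j+1$ | $2$ for $j\notin H$; $j-k+10$ for $j\in H$ |

A linear variable $t$, which the objective tries to increase, will take the values

$$t_0=-9\cdot2^{k-3},\qquad t_s=\kappa(s-1)\quad(s\ge1).$$

The much better value $t_\infty=15\rho\,2^{k-4}$ will be feasible.

Write an integer $0\le t<\rho2^{k-1}$ as $\sum_{j<k}2^jd_j(t)$, with $0\le d_{k-1}\le\rho-1$ and all other digits binary. In both problems

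$$1\le\tau_j\le m-2,\qquad t_N\le\rho2^{k-4},\qquad t_{N+m}<\rho2^{k-1},\qquad \kappa m\le2^{k-1}.$$

Thus, for $1\le s\le N$, corresponding digits of $t_s$ and $t_{s+m}$ differ by at most one. The digits of $t_1,\dots,t_{N+m}$ with index in $H$ vanish, because in Problem 2 we have $t_{N+m}=2^{k-8}+1216<2^{k-7}$.

### The prescribed points

For each $a\in\mathbb Z_m$, take a *register* of variables $x_{aj}\in[-2,\rho]$, $0\le j<k$, with value

$$V_a(x)=\sum_j2^jx_{aj}.$$

Register $a$ will hold $t$ back in the iterations $s\equiv a\pmod m$. For $1\le s\le N$, put $\tau=(a-s)\bmod m$ and $d_j=d_j(t_{s+\tau})$, and define

$$
x^s_{aj}=d_j+
\begin{cases}
0,&\tau=0,\ \text{or }\tau=m-1\text{ and }j\notin H,\\
-\theta,&0<\tau<\tau_j,\\
-1,&\tau=\tau_j,\\
1-\theta,&\text{otherwise.}
\end{cases}\tag{3}
$$

Using the $\tau$ and $d_j$ that belong to $s=1$, set $x^0_{aj}=d_j-1$ if $\tau<\tau_j$, and $x^0_{aj}=d_j$ otherwise. Set $x^\infty_{aj}=\rho$.

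Problem 2 has twenty more variables, defined below. Their values depend only on $s\bmod20$, and are the same for $s=\infty$ as for $s=0$. Any of the $p$ variables left over have range $[-2,\rho]$ and are zero in every prescribed point.

**Lemma 4.** Let $1\le s\le N$, and suppose that the iterates so far are $x^0,\dots,x^{s-1}$. In $P^s$, each $x_{aj}^s$ is either an endpoint of its window or within $1-\theta$ of its center. For $a\equiv s$, all $x_{aj}^s$ are upper endpoints. In particular, $V_a(x)\le t_s$ throughout $P^s$ for this $a$.

*Proof:* We show by induction that the center of $x_{aj}$ is $d_j-1$ when $\tau<\tau_j$, and $d_j$ when $\tau\ge\tau_j$. The one exception is $\tau=m-1$ with $s>1$, when the center is $d_j(t_{s-1})$. None of these windows is clipped. The claim holds for $s=1$ by the choice of $x^0$. As $\tau$ counts down, the following happens.

- At $\tau=m-1$, a variable with $j\notin H$ takes the value $d_j$, which is its center or an endpoint. Its next center is $d_j$. A variable with $j\in H$ takes the value $1-\theta$ and keeps its center $0=d_j$.
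- For $\tau_j<\tau<m-1$, the variable is $1-\theta$ above its center, which stays fixed.
- At $\tau=\tau_j$, it reaches the lower endpoint, and its center becomes $d_j-1$.
- For $0<\tau<\tau_j$, it is again $1-\theta$ above its center.
- At $\tau=0$, it reaches the upper endpoint $d_j(t_s)$, which becomes its center. ∎

### The constraints

By a *circuit* we mean a recursion

$$v_0=t,\qquad v_j=\max\{0,h_j(v_0,\dots,v_{j-1})\}\quad(1\le j\le Q),$$

with affine $h_j$, together with an affine output $X(v)$. We need one whose output at $t=t_s$ is $x^s$, for every $s\in\{0,\dots,N,\infty\}$.

The integer $t_s-t_0$ has at most $n=k+\lceil\log_2r\rceil$ bits, and these can be extracted from the top. If $\xi$ is what remains after the bits above position $j$ have been subtracted, then bit $j$ equals

$$\max\{0,\xi-2^j+1\}-\max\{0,\xi-2^j\}.$$

Negation of a bit is affine, and the conjunction of bits $v,v'$ is $\max\{0,v+v'-1\}$. We can therefore continue with any Boolean computation.

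Testing for $t_0$ and $t_\infty$ and computing $s\bmod m$ take $O(n\log m)$ gates. For each register, $O(n+m)$ gates compute the bits of $t_{s+\tau}$ and the indicators of the cases in (3), and switch them off at $t_0$ and $t_\infty$. The required output is affine in these Boolean values. Thus $Q=O(p+\sqrt p\log r)$, and the encoding length is polynomial in $p$ and $\log r$.

Let the integer $\beta\ge1$ bound the absolute values of the coefficients of the $h_j$. Put $K=4\beta+1$ and $\Gamma(v)=\sum_{j=1}^QK^{-j}v_j$. Replace the recursion by the linear inequalities

$$v_j\ge0,\qquad v_j\ge h_j(v_0,\dots,v_{j-1})\qquad(1\le j\le Q).\tag{4}$$

**Lemma 5.** If $v$ satisfies (4) and $v'$ satisfies the recursion, then

$$\Gamma(v)-\Gamma(v')\ge\tfrac12\sum_{j=1}^QK^{-j}|v_j-v'_j|-\tfrac12|v_0-v'_0|.$$

*Proof:* Put $\Delta_j=v_j-v_j'$. For $j\ge1$, (4) gives $\Delta_j\ge-\beta\sum_{i<j}|\Delta_i|$. Hence $\Delta_j\ge|\Delta_j|-2\beta\sum_{i<j}|\Delta_i|$. Multiply by $K^{-j}$, sum, and use $2\beta/(K-1)=\frac12$. ∎

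For affine functions $R_a$ to be chosen, our program is

$$
\begin{aligned}
\min\quad&\sum_if_i(x_i)-t+\theta\,\Gamma(v)\\
\text{s.t.}\quad&(4),\quad x=X(v),\quad l\le x\le u,\quad t_0\le t\le t_\infty,\\
&t\le R_a(x)\qquad(a\in\mathbb Z_m).
\end{aligned}\tag{5}
$$

To put it in the form (P), let $y$ consist of $v$ and the slack variables. Let $v^s$ be the evaluation of the circuit at $t_s$, and $y^s$ the corresponding value of $y$. Give the gates and slacks an upper bound, of polynomial encoding length, that exceeds their values in every $y^s$.

**Lemma 6.** Suppose that the following conditions hold.

(i) $t_s\le R_a(x^s)$ for all $a$ and all $s\in\{0,\dots,N,\infty\}$.

(ii) $\sum_if_i(x_i^s)$ is the same for all these $s$.

(iii) For $1\le s\le N$, if the earlier iterates are the prescribed ones, then $x^s$ lies in the windows of $P^s$, and every feasible point of $P^s$ satisfies

$$\sum_if_i^s(x_i)-t\ \ge\ \sum_if_i^s(x_i^s)-t_s+\theta|t-t_s|.$$

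Then $(x^0,y^0)$ is a basic feasible solution. The phase started there visits $(x^s,y^s)$ for $s=1,\dots,N$, each as the unique solution of $P^s$. For these $s$,

$$z(x^s,y^s)-z^*\ \ge\ \tfrac12(\zeta^0-z^*)+\tfrac3{13}2^k.\tag{6}$$

*Proof:* All prescribed points are feasible by (i). At $s=0$, the variable $t$ is at its lower bound and one inequality of each pair (4) is tight. These equations determine $v$, and $v$ determines $(x,y)$. So the point is a vertex.

By (iii) and Lemma 5, every feasible point of $P^s$ satisfies

$$F^s(x,y)-F^s(x^s,y^s)\ge\frac\theta2\sum_{j=0}^QK^{-j}|v_j-v_j^s|.\tag{7}$$

This proves optimality and uniqueness. Step 1 does not end the phase, because $t_{s-1}\ne t_s$. Step 2 does not end it, because $J^s\ne\emptyset$ by Lemma 4. The assertion about the iterates follows by induction.

Write $z_s=z(x^s,y^s)$. Lemma 5, applied in both directions, gives $|\Gamma(v^s)-\Gamma(v^0)|\le\frac12(t_s-t_0)$. By (ii), $z_0-z_s$ therefore lies between $(1-\theta/2)(t_s-t_0)$ and $(1+\theta/2)(t_s-t_0)$.

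For $s\le N$, the inequalities $t_s\le\rho2^{k-4}$ and $\rho\ge2$ imply $t_s-t_0\le\frac5{12}(t_\infty-t_0)$. Since $z^*\le z_\infty$,

$$z_s-z^*-\tfrac12(z_0-z^*)\ \ge\ \tfrac12(z_0-z_\infty)-(z_0-z_s)\ \ge\ \Big(\frac1{12}-\frac\theta2\Big)(t_\infty-t_0).$$

Now use $\theta\le2^{-7}$ and $t_\infty-t_0\ge3\cdot2^k$. ∎

We shall use one consequence of (3) in both problems. Suppose that $\tau=\tau_j$, that $\tau_i<\tau$ for $i<j$, and that $\tau_i>\tau$ for $i>j$. The lower digits then almost compensate for the drop in digit $j$:

$$V_a(x^s)-t_{s+\tau}\ \ge\ -2^j+\sum_{i<j}2^i-\theta2^k=-2.\tag{8}$$

### Problem 1: aligned ranges

**Theorem 2.** Let $p\ge63$ and $r\ge4$ be integers. Let $f_1,\dots,f_p$ be any convex functions on $[-2,r-2]$, with Lipschitz constants at most an integer $L\ge1$. There is a program (P) with these functions and ranges, and a basic feasible starting point, for which the first phase with $\delta=1$ has

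$$T(1/2)\ge N\ge r\,2^{\sqrt p-8}.$$

Its first $N$ programs have unique solutions. There are $O(p+\sqrt p\log r)$ variables and equations, and the linear data have encoding length polynomial in $p$, $\log r$ and $\log L$.

*Proof:* First let all $f_i=0$, and take $R_a=V_a$. We check the conditions of Lemma 6.

Let $1\le s\le N$. If $\tau$ is $0$ or $m-1$, then $V_a(x^s)=t_{s+\tau}\ge t_s$. Otherwise (8) gives $V_a(x^s)\ge t_{s+\tau}-2\ge t_s$. Also $V_a(x^0)>-2^k>t_0$ and $V_a(x^\infty)=\rho(2^k-1)\ge t_\infty$. This proves (i). Condition (ii) is trivial. Condition (iii) holds because Lemma 4 forces $t\le t_s$ in $P^s$.

Since $E=0$, (6) gives $T(1/2)\ge N$. The bound on $N$ follows from $k>\sqrt p-2$ and $\rho\ge r/2$.

For general $f_i$, multiply the linear part of the objective in (5) by an integer $\lambda\ge prL$. The interpolants are $L$-Lipschitz and $x=X(v)$ is affine. We can therefore choose $\lambda$, of polynomial encoding length, so that $\lambda$ times the right side of (7) exceeds $L\sum_i|x_i-x_i^s|$ whenever $v\ne v^s$. The iterates and their uniqueness are then unchanged.

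The sum $\sum_i f_i$ varies by at most $prL$. The last term of (6) is thus replaced by at least $\frac3{13}\lambda2^k-\frac32prL$, which exceeds $pL\ge E$. ∎

### Problem 2: twenty unaligned ranges

In Problem 1 the digits of a register are lowered one at a time, so about $k$ registers are needed. We now lower almost all of them at once. The compensation comes from variables that alternate between the grid anchored at their lower bound and the grid anchored at their upper bound.

**Theorem 3.** For every $p\ge400$ there is a program (P) with ranges of lengths $4$ and $3/2$, and a basic feasible starting point, for which the first phase with $\delta=1$ has

$$T(1/2)\ge N=2^{\lfloor p/20\rfloor-15}.$$

Its first $N$ programs have unique solutions. The $f_i$ are differentiable, convex and piecewise quadratic. The program has $O(p)$ variables and equations, and encoding length polynomial in $p$.

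*Proof:* Give zero cost to the register variables and the unused variables. Add twenty variables with range $[0,3/2]$, written as $w_i/2$ for $i\in\mathbb Z_{20}$. Thus $w_i\in[0,3]$, and its window has radius $2$. With $C=2^{k-7}$, give each the differentiable convex cost

$$\psi(w)=\begin{cases}2Cw(w-1),&w\le1,\\ 2C(w-1),&w\ge1.\end{cases}$$

For $\varphi\in\mathbb Z_{20}$, define a position $\pi(\varphi)$ and a line $\ell_\varphi$ as follows.

| $\varphi$ | $\pi(\varphi)$ | $\ell_\varphi(w)$ | $(\psi-\ell_\varphi)/C$ at $w=0,1,2,3$ |
|---|---|---|---|
| $0$ | $0$ | $0$ | $0,\ 0,\ 2,\ 4$ |
| $1,\dots,9$ | $2$ | $Cw$ | $0,\ -1,\ 0,\ 1$ |
| $10$ | $3$ | $2C(w-1)$ | $2,\ 0,\ 0,\ 0$ |
| $11,\dots,19$ | $1$ | $2C(w-1)$ | $2,\ 0,\ 0,\ 0$ |

Tilt each line by setting $\tilde\ell_\varphi(w)=\ell_\varphi(w)\pm(w-\pi(\varphi))$, with the plus sign exactly when $\pi(\varphi)\ge2$. Put

$$w_i^s=\pi(s-i),\qquad w^\infty=w^0,\qquad S=\sum_\varphi\psi(\pi(\varphi)),$$

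$$R_a=V_a+\sum_i\tilde\ell_{a-i}(w_i)-S.$$

Condition (ii) of Lemma 6 holds, with common value $S$.

*Condition (i).* Define

$$B(\tau)=\sum_\varphi(\psi-\ell_\varphi)\big(\pi(\varphi-\tau)\big).$$

The term $\varphi=0$ is at most $4C$, and each of the positions $0$ and $3$ occurs only once. Hence $B(\tau)\le7C$ for every $\tau$.

For $1\le\tau\le9$, the first row of the table is evaluated at position $1$. The second row is never evaluated at $3$, and the last two rows are never evaluated at $0$. So every term is nonpositive. For $\tau=2$, the term $\varphi=1$ equals $-C$.

We compare these bounds with (3) and (8), for $1\le s\le N$.

| $\tau$ | $V_a(x^s)-t_{s+\tau}$ is at least | $B(\tau)$ is at most |
|---|---|---|
| $1$ | $-1$ | $0$ |
| $2$ | $-C$ | $-C$ |
| $3,\dots,9$ | $-2$ | $0$ |
| $10,\dots,19$ | $127C-1$ | $7C$ |

The tilts change $R_a$ by at most $60$. For $\tau\ge1$ we therefore have

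$$R_a(x^s)\ge V_a(x^s)-B(\tau)-60\ge t_{s+\tau}-62\ge t_s.$$

For $\tau=0$ we have $R_a(x^s)=t_s$. Finally, since $2^{k-3}=16C$,

$$R_a(x^0)\ge-2^k-7C-60\ge t_0,\qquad R_a(x^\infty)\ge2^{k+1}-7C-62\ge t_\infty .$$

*Condition (iii).* When the center of $w_i$ is $0$, $2$, $3$ or $1$, the nodes in its window are, respectively,

$$\{0,2\},\qquad\{0,2,3\},\qquad\{1,3\},\qquad\{0,1,3\}.$$

Every move in the cycle $0\to2\to3\to1\to0$ thus ends at an endpoint of the window. By induction, the center of $w_i$ in $P^s$ is $w_i^{s-1}$, and $w_i^s$ is a node in its window. Let $\psi_i^s$ be the interpolant. We claim that, on this window,

$$\psi_i^s(w)-\tilde\ell_{s-i}(w)\ge|w-w_i^s|.\tag{9}$$

Both sides are linear between nodes, so it suffices to check the nodes. The only negative value of $\psi-\ell_\varphi$ in the table occurs at $w=1$ for $1\le\varphi\le9$. In that case the center is $0$ or $2$, so $1$ is not a node.

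The tilt adds $|w-w_i^s|$ to the left side at every node, except when $(w_i^s,w)$ is $(2,3)$ or $(1,0)$. There it adds $-1$, while $\psi-\ell_\varphi\ge C\ge2$. This proves (9).

Now take a feasible point of $P^s$. By Lemma 4 and the constraint $t\le R_a$ for $a\equiv s$,

$$\xi:=t_s+\sum_i\tilde\ell_{s-i}(w_i)-S-t\ge0.$$

By (9),

$$\sum_i\psi_i^s(w_i)-t-(S-t_s)\ge\xi+\sum_i|w_i-w_i^s|.$$

The tilted lines have slopes of absolute value at most $2C+1$, and their sum at $w^s$ is $S$. Hence

$$|t-t_s|\le\xi+(2C+1)\sum_i|w_i-w_i^s|.$$

As $\theta(2C+1)\le1$, condition (iii) follows.

*The interpolation error.* Every chord of $\psi$ lies on or below the chord $4Cw/3$ over $[0,3]$, which exceeds $\psi$ by at most $25C/18$. So $E<28C<\frac3{13}2^k$, and (6) gives $T(1/2)\ge N$. ∎

Theorems 1–3 and the count from [1] give the following.

**Corollary.** Fix an integer $r\ge4$. As $p\to\infty$, the largest possible value of $T(1/2)$ is $\exp(\Theta(p))$ over all phases, and $\exp(\Theta(\sqrt p))$ over aligned phases.

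## 5. Computational Aspects

Alignment is easy to arrange: scale every $x_i$ to the unit interval and begin with $\delta=1/2$. All later phases are then aligned as well. By Theorem 2, this does not make the algorithm polynomial.

A change in Step 3 does more. Fix $0<\eta\le1$, and recenter also every variable with $|x_i^s-c_i^s|>(1-\eta)\delta$. The choice $\eta=1$ recenters the whole box. The upper bound below is the standard convexity argument mentioned in Section 1, and Problem 1 shows that it is sharp.

**Theorem 4.** With this rule, every phase, aligned or not, satisfies

$$T(\varepsilon)\le(r/\eta)\ln(1/\varepsilon).$$

For each $0<\eta\le1/128$ and each integer $r\ge4$, there is an aligned phase with $p=O(\log^2(1/\eta))$ and $T(1/2)\ge r/(128\eta)$.

*Proof:* Move from $(x^{s-1},y^{s-1})$ a fraction $\eta/r$ of the way to an optimal solution of (P). The resulting point lies in the windows of $P^s$. Parts (a) and (c) of Lemma 1 remain valid, so convexity of $F^s$ gives

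$$\zeta^s-z^*-E\le(1-\eta/r)(\zeta^{s-1}-z^*-E).$$

This proves the upper bound.

For the lower bound, take Problem 1 with $k=\lfloor\log_2(1/\eta)\rfloor$ and $p=k(k+2)$. Then $\theta\ge\eta$, so by Lemma 4 the new rule recenters no additional variable. The iterates are unchanged, and $N=(r-2)2^{k-5}\ge r/(128\eta)$. ∎

The original algorithm already follows the rule with $\eta=1$ in one important case. Suppose that $[A\ D]$ is totally unimodular, and that $b$, all bounds and the starting point are multiples of $\delta$. If basic solutions are used, every $x_i^s$ is its center or an endpoint of its window, and so $T(\varepsilon)\le r\ln(1/\varepsilon)$.

Our examples are not networks, and their coefficients vary greatly in magnitude. We have not determined the worst case for networks with general data. The results concern the algorithm whose convergence is proved in [1], and do not cover the expanding and shrinking variant mentioned in its computational section.
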